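# Robust Ranking Aggregation by Averaging: The Optimal Message Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can aggregate rankings of $n$ alternatives by mapping each ballot to a vector in $\mathbb R^d$, averaging these vectors by gossip, and decoding locally. Borda's rule uses $d=n$, but a fraction $1/n$ of corrupted ballots can cancel a unanimous preference. Copeland's rule respects any supermajority, but uses $d=\binom n2$. We determine the trade-off between robustness and message size over all embeddings and all decoders. Suppose that preferences shared by a fraction $1-\eta$ of the voters must be respected, and that $n\ge\eta^{-3}$. Up to powers of $\log(1/\eta)$, the least possible dimension is $\eta n^2$ for deciding pairs, $\eta^2n^2$ for the extended Condorcet criterion, and $\eta^3n^2$ for electing a Condorcet winner. Thus every constant level of robustness requires quadratic messages. On the other hand, a new rule with $O(n)$ coordinates protects the winner up to $\eta\approx n^{-1/3}$, and this exponent is optimal. The lower bounds follow from a multiscale rank inequality for pairwise comparisons.

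## 1 Introduction

*Ranking aggregation* turns the preferences of many voters into one ranking. When the voters are the nodes of a network without a central server, the available primitive is often gossip averaging [2]. Le Caillec, van Elst, Colin and Clémençon [1] showed that this primitive computes any generalized scoring rule [3] whose decoder is locally stable. Each node embeds its ballot through a map $\phi$, the network averages the embeddings, and each node applies a decoder $\psi$. They also bounded from below the fraction of corrupted ballots needed to change the outcome, and they listed the quadratic messages of Copeland's rule as a limitation.

Their framework raises a design question. Both $\phi$ and $\psi$ can be chosen freely, so there might be a rule as cheap as Borda's and as robust as Copeland's. Counting does not exclude this, since a ballot has only $O(n\log n)$ bits and $\phi$ may be highly nonlinear. In this paper we determine how much robustness a given dimension can provide.

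**Contributions.** We consider three classical requirements, each imposed only on preferences that at least a fraction $1-\eta$ of the voters share. The following dimensions are necessary and sufficient, up to powers of $\log(1/\eta)$.

| Requirement | Optimal dimension | Range |
|---|---|---|
| Decide every such pair correctly | $\eta\,n^2$ | $\eta\ge n^{-1}$ |
| Extended Condorcet criterion | $\eta^2n^2$ | $\eta\ge n^{-1/3}$ |
| Elect a Condorcet winner | $\eta^3n^2$ | $\eta\ge n^{-1/3}$ |

*(i)* We construct rules with these dimensions. Their guarantees under gossip do not depend on a stability radius (Theorem 1). *(ii)* We prove matching lower bounds for arbitrary embeddings (Theorem 2), and extend them to electorates of polynomial size (Proposition 1). *(iii)* As the main tool, we show that representing the comparisons along any graph with margin $\gamma$ requires nearly $\gamma$ dimensions per edge (Theorem 3).

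**Other related work.** Baharad and Nitzan [4] showed that Borda's rule respects supermajority winners at the threshold $1-1/n$, and Courtin et al. [5] studied other positional rules. Dwork et al. [6] used the extended Condorcet criterion to express resistance to spam. Goibert et al. [7] studied breakdown functions of consensus rankings. The communication cost and summary size of specific rules are treated in [8, 9], and a quadratic dimension bound for exactly calibrated convex ranking losses appears in [10]. Sampling finds clear winners in small space [11], but it does not provide one embedding that is valid for all profiles. None of these works optimizes the tolerated fraction over all embeddings of a given dimension.

Our constructions use the width theorem of Kashin and Garnaev–Gluskin [13, 14]. Lemma A.2 uses Lewis' change of coordinates [15] in the manner of Cohen and Peng [16], and is related to the rigidity estimates of Malykhin [12]. Proposition 1 follows the idea of transferring lower bounds from real to integer sketches [18].

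## 2 Background and preliminaries

A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the position of alternative $i\in[n]$. We say that $i$ *precedes* $j$ if $\sigma(i)<\sigma(j)$. A *profile* is a probability distribution $P$ on $\mathfrak S_n$, and $p_{ij}$ is the probability that $i$ precedes $j$. For a second profile $Q$ we write $q_{ij}$. The letters $c,C$ denote positive absolute constants whose values may change, and
$$\Lambda(\eta):=2+\ln(1/\eta).$$

**Averaging rules.** A rule of dimension $d$ consists of arbitrary maps $\phi:\mathfrak S_n\to\mathbb R^d$ and $\psi:\mathbb R^d\to\mathbb R^n$. On a profile $P$, it sorts the scores $\psi(\mathbb E_P\phi)$ in decreasing order, with a fixed rule for ties. Borda's embedding is the vector of positions. Copeland's embedding is the vector of all pairwise comparisons, and its score is the number of majority wins minus the number of losses.

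**Robustness criteria.** Fix $0<\eta<1/2$.

**Definition 1 (Deciding pairs).** An embedding *$\eta$-decides pairs* if $\mathbb E_P\phi\ne\mathbb E_Q\phi$ whenever $p_{ij}\ge1-\eta$ and $q_{ji}\ge1-\eta$ for some $i\ne j$. The least dimension of such an embedding is $D_{\rm pair}(n,\eta)$.

This is exactly what is needed to recover a unanimous honest preference between two given alternatives when a fraction $\eta$ of the ballots is corrupted. The answers for different pairs are not required to form a ranking, because supermajorities can form cycles once $\eta\ge1/n$.

**Definition 2 (Supermajority consistency).** A nonempty set $A\subseteq[n]$ is *$\eta$-dominant* in $P$ if $p_{ij}\ge1-\eta$ for all $i\in A$ and $j\notin A$. A rule is *$(\eta,k)$-consistent* if, on every profile, each $\eta$-dominant set $A$ with $|A|\le k$ fills the first $|A|$ positions of the output. The least dimension of such a rule is $D_k(n,\eta)$.

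The case $k=1$ is the supermajority version of the Condorcet criterion, and $k=n$ is that of the extended Condorcet criterion. The budget $\eta$ covers honest dissent and corruption together. If $A$ is $\eta_0$-dominant and a fraction $\eta-\eta_0$ of the ballots is replaced, then $A$ remains $\eta$-dominant. As in [1], corrupted nodes choose their ballots freely and then follow the protocol.

**Decentralized estimation.** Each of $N$ nodes starts from $\mathbf x_v(0)=\phi(\sigma_v)$. At each iteration, an edge is drawn from a distribution $p$ and its endpoints average their vectors. Let $\bar{\mathbf x}$ be the mean of the initial vectors, and let $\lambda(p)>0$ be the second smallest eigenvalue of the weighted Laplacian. For every linear form $F$, the analysis of [2] gives
$$\mathbb E\sum_v F(\mathbf x_v(t)-\bar{\mathbf x})^2\le \exp(-\lambda(p)t/2)\sum_vF(\mathbf x_v(0))^2. \tag{1}$$

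## 3 Robust rules with short messages

For $\eta>1/50$, Copeland's rule already attains the upper bounds below. In the two constructions we therefore assume $1/n\le\eta\le1/50$.

**Borda's rule on small groups.** Split the alternatives into at most $8\eta n+1$ groups, each of size at most $\lceil1/(8\eta)\rceil$. For each alternative $i$ and each group, record the position of $i$ in the ballot restricted to the union of that group and the group of $i$. To decide a pair, compare its two average positions within the union of its groups.

**Truncated positions and close pairs.** Truncating positions limits the influence of a corrupted ballot. It still fails to protect two alternatives that honest voters place close together, so we also transmit a compressed record of the close pairs. Set
$$w=\lceil20\eta n\rceil,\qquad \ell=\lceil25\eta w\rceil\le w.$$
Define the antisymmetric array
$$z_{ij}(\sigma)=\operatorname{sgn}(\sigma(j)-\sigma(i))\;\mathbb I\{|\sigma(i)-\sigma(j)|\le\ell,\ \min(\sigma(i),\sigma(j))\le k+w\}.$$
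This array is sparse. Lemma A.1 provides a low-dimensional space $\mathcal V$ of antisymmetric arrays that contains, for every $\sigma$, an array $\hat z(\sigma)$ with $\|\hat z(\sigma)-z(\sigma)\|_\infty\le1/10$.

For $a\le k$, let $r_a$ clip a real number to the interval
$$J_a=\big[(\lceil a/w\rceil-3)w,\ (\lceil a/w\rceil+2)w\big].$$
This interval has length $5w$ and contains $[a-2w,a+2w]$. For the embedding $\phi$ of Algorithm 1, there are linear forms $F^a_{ij}=-F^a_{ji}$ such that
$$F^a_{ij}(\phi(\sigma))=r_a(\sigma(j))-r_a(\sigma(i))+\ell\,\hat z_{ij}(\sigma). \tag{2}$$

> **Algorithm 1 (Close-pair score gossip).**
>
> 1. Each voter forms $\phi(\sigma)$ from the numbers $\min(\sigma(i),sw)$, for $i\in[n]$ and $1\le s\le\lceil k/w\rceil+2$, and from the coordinates of $\hat z(\sigma)$ in a fixed basis of $\mathcal V$.
> 2. The nodes average these vectors by gossip.
> 3. A node holding $\mathbf x$ calls a set $A$ of size $1\le a\le k$ *certified* if $F^a_{ij}(\mathbf x)\ge0.44\,\ell$ for all $i\in A$ and $j\notin A$.
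> 4. The score $\psi_i(\mathbf x)$ is the number of certified sets containing $i$.

Given $\mathcal V$, the array $\hat z(\sigma)$ is found by linear programming. Decoding is also efficient. By antisymmetry, a certified set of size $a$ must consist exactly of the alternatives $i$ that pass the test against at least $n-a$ others.

**Theorem 1.** *Let $1/n\le\eta<1/2$ and $1\le k\le n$. Then*
$$D_{\rm pair}(n,\eta)\le C\eta n^2,\qquad D_k(n,\eta)\le C\Big(\eta^2n(k+\eta n)\Lambda(\eta)+n+\frac k\eta\Big).$$
*For $\eta\le1/50$, the two constructions above attain these bounds. After $C\lambda(p)^{-1}\ln(nN/\delta)$ gossip iterations, their guarantees hold at all nodes with probability at least $1-\delta$.*

When $\eta\ge n^{-1/3}$, the first term in the bound on $D_k$ dominates the other two. For $k=1$ and $\eta=(n\ln n)^{-1/3}$, the dimension is $O(n)$, as for Borda's rule.

## 4 Limits on the robustness of every embedding

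We now show that a smaller embedding gives the same average to two profiles that call for incompatible outputs. No decoder, and no amount of gossip, can then be correct on both.

**Theorem 2.** *Let $0<\eta<1/2$, $1\le k\le n$ and $d\ge1$, and write $\Lambda=\Lambda(\eta)$. Let $\phi:\mathfrak S_n\to\mathbb R^d$ be arbitrary. In each case below, there are profiles $P,Q$ with $\mathbb E_P\phi=\mathbb E_Q\phi$ and the stated property.*

*(a) If $d\le c\eta n^2/\Lambda^2$, then $p_{ij}\ge1-\eta$ and $q_{ji}\ge1-\eta$ for some $i\ne j$.*

*(b) If $d\le c\eta^2n(k+\eta n)/\Lambda^2$, then $P$ and $Q$ have two different $\eta$-dominant sets of the same size, which is at most $k$.*

*(c) If $d\le c\eta^3n^2/\Lambda^2$, then there are rankings $\sigma,\sigma'$ with different winners such that $P$ orders each pair as $\sigma$ does, and $Q$ orders each pair as $\sigma'$ does, with probability at least $1-\eta$.*

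Theorem 1 and parts (a) and (b) give the table in the introduction. Part (c) shows that the obstruction is present even for transitive, almost unanimous preferences. Every rule with $d=o(n^2)$ elects the wrong winner on some profile in which one ranking has support $1-o(1)$ on every pair. On that profile, the Copeland and Kemeny rules return this ranking and have breakdown point at least $1/2-o(1)$.

All three parts follow from one inequality.

**Theorem 3.** *Let $H$ be a nonempty set of pairs $e=(i,j)$ with $1\le i<j\le n$, and let $0<\gamma\le1$. For each $e\in H$, let $f_e:\mathfrak S_n\to\mathbb R$ take values in $[\gamma,1]$ when $i$ precedes $j$, and in $[-1,-\gamma]$ otherwise. Then*
$$\dim\operatorname{span}\{f_e:e\in H\}\ge c\,\frac{\gamma|H|}{\Lambda(\gamma)^2}.$$

**Remark 1 (Idea of the proof).** The signs alone do not force a large dimension: the Borda differences $(\sigma(j)-\sigma(i))/n$ have the correct signs and span only $n-1$ dimensions. We show that every low-dimensional family must scale in the same way. When two alternatives are brought $b$ times closer, a suitable geometric mean of $|f_e|$ shrinks by a factor of nearly $b$. This continues as long as many more than $d$ pairs of $H$ are that close, where $d$ is the dimension of the span. The total shrinkage is therefore nearly $|H|/d$, and it cannot exceed $1/\gamma$.

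For a fixed number of voters, one real number of unlimited precision can encode the whole profile. A finite version of Theorem 2 must therefore limit the precision.

**Proposition 1.** *Let $\kappa\ge1$ and $N\ge16n^5/\eta$. Replace $c$ in Theorem 2 by $c'/\kappa$, for a suitable absolute constant $c'>0$. Then properties (a)–(c) can be realized by empirical profiles of exactly $N$ ballots, with equality of the averages replaced by*
$$\|\mathbb E_P\phi-\mathbb E_Q\phi\|\le n^{-\kappa}\max_\sigma\|\phi(\sigma)\|.$$

Thus a rule below these dimensions either violates the requirement or has a normalized stability radius, in the sense of [1], of at most $n^{-\kappa}$ on a profile to which the requirement applies.

## 5 Conclusion and perspectives

For rules computed by averaging, the quadratic cost of Copeland's method is necessary for any constant level of robustness. As the tolerated fraction $\eta$ decreases, the cost falls like $\eta$, $\eta^2$ or $\eta^3$, depending on what must be protected.

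**Limitations.** The upper and lower bounds differ by $\Lambda^2$ for pairs and by $\Lambda^3$ for dominant sets, and the constants are far from optimized. For $\eta<n^{-1/3}$, we do not determine $D_k$ in general. The space $\mathcal V$ is not explicit. The lower bounds concern one fixed embedding, and do not cover protocols that choose new embeddings after seeing intermediate averages.

**Perspectives.** Suppose that a rule need only be correct when the supermajorities form a complete ranking. Our results place its optimal dimension between $\eta^3n^2$ and $\eta^2n^2$, up to logarithms, and the exponent remains open. The optimal trade-off when the honest profile is strongly stochastically transitive is also open.

## Outline of the appendix

Section A.1 analyzes the constructions. Section A.2 proves a correlation bound, which Section A.3 applies at many scales to obtain Theorem 3. Sections A.4 and A.5 deduce Theorem 2 and Proposition 1.

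## A Proofs of main results

### A.1 Proof of Theorem 1

Suppose first that $\eta>1/50$. Copeland's embedding decides pairs and has dimension $\binom n2\le C\eta^3n^2$. Members of a dominant set of size $a$ have Copeland score at least $n-2a+1$, while all other alternatives have score at most $n-2a-1$. This proves both bounds in that case. From now on, $\eta\le1/50$.

**Pairs.** The first construction has at most $n(8\eta n+1)\le9\eta n^2$ coordinates. A union of two groups has size $g\le1/(4\eta)+2\le1/(2\eta)$. If $p_{ij}\ge1-\eta$, then within the relevant union, the average position of $j$ exceeds that of $i$ by at least
$$(1-\eta)-\eta(g-1)\ge1/2 .$$
Hence the embedding $\eta$-decides pairs.

**Dimension of Algorithm 1.** We use the width theorem of [13, 14]: for $1\le q\le M$, there is a subspace $\mathcal V\subseteq\mathbb R^M$ of dimension at most $q$ such that
$$\min_{\hat z\in\mathcal V}\|z-\hat z\|_\infty\le C\|z\|_2\sqrt{\frac{1+\ln(M/q)}q}\qquad\text{for all }z\in\mathbb R^M. \tag{3}$$

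**Lemma A.1.** *The space $\mathcal V$ of Section 3 can be chosen with dimension at most $C(k+w)\ell\,\Lambda(\eta)$.*

*Proof.* Identify antisymmetric arrays with $\mathbb R^M$, where $M=\binom n2$. Put $s=(k+w)\ell$, so that $\|z(\sigma)\|_2^2\le s$ and $s\ge\eta^3n^2$. Let $q=\lceil C_1s\Lambda(\eta)\rceil$. If $q\ge M$, take the whole space. Otherwise $1+\ln(M/q)\le3\Lambda(\eta)$, and the right side of (3) is at most $1/10$ when the constant $C_1$ is large. ∎

The truncated positions use at most $3n+k/\eta$ coordinates. Since $w\le21\eta n$, $\ell\le525\eta^2n+1$ and $\Lambda(\eta)\le C/\eta$, the dimension bound follows.

**Correctness of Algorithm 1.** Let $E^a_{ij}(\sigma)$ be the right side of (2) with $z$ in place of $\hat z$. It differs from (2) by at most $\ell/10$, and $|E^a_{ij}|\le6w$. It is nonnegative when $i$ precedes $j$ and nonpositive otherwise. Write $\bar{\mathbf x}=\mathbb E_P\phi$. Since $6\eta w\le0.24\,\ell$, we have, for every $a\le k$,
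$$p_{ij}\ge1-\eta\quad\Longrightarrow\quad F^a_{ji}(\bar{\mathbf x})\le0.34\,\ell. \tag{4}$$

Now let $A$ be $\eta$-dominant, of size $a\le k$, and let $i\in A$ and $j\notin A$. The expected number of alternatives outside $A$ that precede $i$ is at most $\eta n$. The same holds for the number of members of $A$ that follow $j$. By Markov's inequality, the event
$$\sigma(i)<\sigma(j),\qquad \sigma(i)\le a+w,\qquad\sigma(j)\ge a-w$$
has probability at least $1-\eta-2\eta n/w\ge0.88$.

On this event, $E^a_{ij}\ge\ell$. Indeed, if $\sigma(j)-\sigma(i)\le\ell$, then $z_{ij}=1$. Otherwise the interval $[\sigma(i),\sigma(j)]$ is longer than $\ell$ and meets $[a-w,a+w]$, so its intersection with $J_a$ has length at least $\min(\ell,w)=\ell$. Therefore
$$F^a_{ij}(\bar{\mathbf x})\ge(0.88-0.24-0.1)\,\ell=0.54\,\ell. \tag{5}$$

By (5), the set $A$ is certified. By (4), every certified set containing $j$ also contains $i$. As $A$ contains $i$ but not $j$, we get $\psi_i(\bar{\mathbf x})>\psi_j(\bar{\mathbf x})$. The rule is therefore $(\eta,k)$-consistent.

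**Gossip.** Each construction uses at most $n^3$ linear forms, bounded by $Cn$ on embedded ballots. The arguments above remain valid when each form is evaluated with error at most $1/20$. By (1) and Markov's inequality, a larger error occurs at some node with probability at most $Cn^5N\exp(-\lambda(p)t/2)$. This gives the stated number of iterations. ∎

### A.2 A correlation bound

Call a bounded measurable function $h:[0,1]^2\to\mathbb R$ a *circulation* if $h(x,y)=-h(y,x)$ and $\int_0^1h(x,y)\,dy=0$ for almost every $x$. Let $y_1,\dots,y_n$ be independent and uniform on $[0,1]$. For $e=(i,j)$, write $h_e=h(y_i,y_j)$.

We use the following inequality [17]: martingale differences $(X_s)$ satisfy $\|\sum_sX_s\|_q^2\le(q-1)\sum_s\|X_s\|_q^2$ for every $q\ge2$. For a circulation with $|h|\le1$ and real coefficients $\alpha_e$, it gives
$$\Big\|\sum_e\alpha_eh_e\Big\|_q\le q\Big(\sum_e\alpha_e^2\Big)^{1/2}. \tag{6}$$
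To see this, apply it first to the martingale differences $X_j=\sum_{i<j}\alpha_{ij}h(y_i,y_j)$. Then apply it to each $X_j$, revealing $y_j$ before $y_1,\dots,y_{j-1}$.

**Lemma A.2.** *Let $S$ be a set of pairs. Let $(f_e)_{e\in S}$ be measurable functions of $(y_1,\dots,y_n)$ that span at most $d$ dimensions and satisfy $\gamma\le|f_e|\le1$. For every circulation $h$ with $|h|\le1$ and every $\theta>0$,*
$$\sum_{e\in S}\frac{|\mathbb Ef_eh_e|}{\mathbb E|f_e|}\le\theta|S|+\frac{9d\,\Lambda(\gamma)^2}{\theta^2}.$$

*Proof.* Assume that $S$ is nonempty. Put $g_e=\pm f_e/\mathbb E|f_e|$, choosing the sign so that $\mathbb Eg_eh_e\ge0$. Then $\mathbb E|g_e|=1$ and $|g_e|\le1/\gamma$. Write $g_e=\langle\mathbf a_e,\Phi\rangle$, where the entries of $\Phi$ form a basis of the span. The vectors $\mathbf a_e$ are nonzero and span $\mathbb R^{d'}$ for some $d'\le d$.

We can choose the basis so that $\mathbf a_e=\omega_e\mathbf u_e$, with $\omega_e>0$, $\|\mathbf u_e\|=1$ and
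$$\sum_{e\in S}\omega_e\mathbf u_e\mathbf u_e^\top=\mathbf I. \tag{7}$$
This is Lewis' change of coordinates [15]. To obtain it, minimize $\sum_e\|\mathbf B\mathbf a_e\|$ over matrices $\mathbf B$ of determinant one. The minimum exists because the objective is a norm on matrices. The first-order condition says that $\sum_e(\mathbf B\mathbf a_e)(\mathbf B\mathbf a_e)^\top/\|\mathbf B\mathbf a_e\|$ is a multiple of the identity, and rescaling gives (7). Taking traces shows that $\sum_e\omega_e\le d$.

Let $q=\Lambda(\gamma)$, $\tau=(\theta/(3q))^2$ and $S'=\{e\in S:\omega_e\le\tau\}$. At most $d/\tau$ pairs lie outside $S'$, and each contributes at most $1$. This accounts for the second term of the bound.

For the remaining pairs, put $\mathbf Y=\sum_{e\in S'}h_e\mathbf a_e$. By (7),
$$\sum_{e\in S'}g_eh_e=\langle\mathbf Y,\Phi\rangle=\sum_{e\in S}g_e\,\langle\mathbf u_e,\mathbf Y\rangle. \tag{8}$$
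For any unit vector $\mathbf u$, (7) gives $\sum_{e\in S'}\langle\mathbf u,\mathbf a_e\rangle^2\le\tau$. Hence $\|\langle\mathbf u,\mathbf Y\rangle\|_q\le q\sqrt\tau=\theta/3$ by (6). Moreover,
$$\|g_e\|_{q/(q-1)}\le\|g_e\|_1^{1-1/q}\|g_e\|_\infty^{1/q}\le\gamma^{-1/q}\le3.$$
By Hölder's inequality, each term on the right of (8) has expectation at most $\theta$. ∎

### A.3 Proof of Theorem 3

Let $d$ be the dimension of the span, let $\Lambda=\Lambda(\gamma)$, and set
$$R=\frac{|H|}{C_0\,d\Lambda^2},\qquad C_0=18\sum_{t\ge1}2^{17(2t+5)-t^2/2}<\infty.$$
It suffices to show that $R\le24/\gamma$. We may assume that $R\ge8$.

**Step 1: scales.** Let $T\ge1$ be the largest integer with $\prod_{t=1}^T2^{t+2}\le R$. Put $b_t=2^{t+2}$ for $0\le t<T$, and $b_T=\lfloor R/(b_1\cdots b_{T-1})\rfloor$. The sequence $(b_t)$ is increasing, and $2^{t+2}\le b_t\le2^{2t+5}$. With $B=b_1\cdots b_T$, we have
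$$R/2\le B\le R,\qquad\sum_{t=1}^T\frac1{b_t}\le\frac14,\qquad\prod_{t=1}^T\Big(1-\frac2{b_t}\Big)\ge\frac12. \tag{9}$$

The only *cell* of level $T$ is $[0,1]$. For $t\ge1$, each cell of level $t$ is cut into $b_t$ equal intervals, which are the cells of level $t-1$. Some cells are called *windows*. The cell $[0,1]$ is a window. The $b_t-2$ subcells of a level-$t$ window other than the first and the last are windows of level $t-1$, called its *children*.

Place the alternatives independently and uniformly in $[0,1]$, and rank them from left to right. Let $S_t$ be the set of pairs of $H$ whose two alternatives lie in the same window of level $t$. By (9),
$$\mathbb E|S_t|=|H|\prod_{s>t}\frac{b_s-2}{b_s^2}\ge\frac{|H|\,b_1\cdots b_t}{2B}\ge\tfrac12C_0\,d\Lambda^2\,2^{t^2/2}. \tag{10}$$

**Step 2: a statistic at each scale.** Define a law $\nu_b$ on pairs $x<y$ in $[0,1]$ as follows. With probability $1-1/b$, draw $x$ and $y$ independently and uniformly from $[0,1/b]$ and $[1-1/b,1]$, respectively. With probability $1/b$, draw two independent uniform points of $[0,1]$ and sort them. For $b\ge4$, the density of $\nu_b$ is at most $b^2$, and its marginal densities are at most $b$.

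A *state* of level $t$ consists of a uniform pair $e\in H$, an independent uniform window $I$ of level $t$, and independent uniform level-$t$ cells for the other $n-2$ alternatives. Given the state, let $G(x,y)$ be the expectation of $|f_e|$ when:

- the two alternatives of $e$ are placed, in random order, at relative positions $x$ and $y$ within $I$;
- every other alternative is placed independently and uniformly within its cell.

The function $G$ is symmetric and takes values in $[\gamma,1]$. Define the random variable
$$V_t=\int G\,d\nu_{b_t}\in[\gamma,1].$$
We will show that, for $1\le t\le T$,
$$\mathbb E\ln V_{t-1}\le\mathbb E\ln V_t-\ln(b_t-2)+\frac3{b_t}+\frac{9\,b_t^{17}d\Lambda^2}{\mathbb E|S_t|}. \tag{11}$$

**Step 3: a cycle through the children.** Fix a state of level $t$, write $b=b_t$, and identify $I$ with $[0,1]$. Let $U$ be the mean of $G$ on $[0,1/b]\times[1-1/b,1]$, and let $M$ be its mean on $[0,1]^2$. Then $V_t=(1-1/b)U+M/b$, so
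$$U\le(1+2/b)V_t,\qquad M\le bV_t. \tag{12}$$

For each child $s=1,\dots,b-2$, independently draw points $\xi_s<\xi'_s$ from $\nu_{b_{t-1}}$ rescaled to that child. A state of level $t-1$ is obtained from a state of level $t$ by choosing a uniform child of $I$ and uniform subcells for the other alternatives. Therefore
$$(b-2)\,\mathbb E[V_{t-1}\mid\text{state}]=\sum_{s=1}^{b-2}\mathbb E\,G(\xi_s,\xi'_s). \tag{13}$$

Also draw $\zeta$ and $\zeta'$ independently and uniformly from the first and last subcells of $I$. Consider the closed walk
$$\zeta\to\xi_1\to\xi'_1\to\xi_2\to\cdots\to\xi'_{b-2}\to\zeta'\to\zeta.$$
Let $\pi_m(x,y)$ be the joint density of the start and the end of its $m$-th step, and put
$$h(x,y)=\tfrac12\sum_m\big(\pi_m(x,y)-\pi_m(y,x)\big).$$
The marginal densities cancel around the closed walk, so $h$ is a circulation. It depends only on $t$. Each $\pi_m$ is at most $b^2b_{t-1}^2\le b^4$, and different steps use different unordered pairs of subcells. Hence $|h|\le b^4$.

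Given the state, place both alternatives of $e$ uniformly in $I$ and the others uniformly in their cells. Let $y_i$ denote the relative position of $i$ within its cell. Then $\mathbb E[\,|f_e|\mid\text{state}]=M$. The sign condition on $f_e$ gives
$$\mathbb E[f_eh_e\mid\text{state}]=\sum_m\iint\pi_m(x,y)\operatorname{sgn}(y-x)\,G(x,y)\,dx\,dy\ \ge\ \sum_{s}\mathbb E\,G(\xi_s,\xi'_s)-U .$$
The inequality holds because every step goes to the right except the last, which contributes $-U$.

Put $\Delta=|\mathbb E[f_eh_e\mid\text{state}]|/M$. Combining the last display with (12) and (13) gives
$$(b-2)\,\mathbb E[V_{t-1}\mid\text{state}]\le U+\Delta M\le(1+2/b+b\Delta)\,V_t.$$
By conditional Jensen's inequality and $\ln(1+u)\le u$,
$$\mathbb E\ln V_{t-1}\le\mathbb E\ln V_t-\ln(b-2)+2/b+b\,\mathbb E\Delta. \tag{14}$$

**Step 4: the error term.** Return to the independent placement of Step 1, and condition on the level-$t$ cells of all $n$ alternatives. This fixes $S_t$, and the relative positions remain independent and uniform. Each $e\in S_t$ determines a state, and hence a value $\Delta_e$. Lemma A.2, applied to $h/b^4$ with $\theta=b^{-6}$, gives
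$$\sum_{e\in S_t}\Delta_e\le b^{-2}|S_t|+9b^{16}d\Lambda^2.$$
Every pair of $H$ has the same probability of belonging to $S_t$. Given that it does, its window is uniform and the other cells are independent and uniform. Consequently,
$$\mathbb E\Delta=\frac{\mathbb E\sum_{e\in S_t}\Delta_e}{\mathbb E|S_t|}\le b^{-2}+\frac{9b^{16}d\Lambda^2}{\mathbb E|S_t|}.$$
Substituting this in (14) proves (11).

**Step 5: summing over the scales.** By (10) and the choice of $C_0$, the last terms of (11) sum to at most $1$. Using (9), $V_0\ge\gamma$ and $V_T\le1$, we obtain
$$\ln\gamma\le-\ln(B/2)+\tfrac34+1.$$
Thus $B\le12/\gamma$ and $R\le24/\gamma$. ∎

### A.4 Proof of Theorem 2

For a set $\mathcal R$ of ordered pairs, let $K(\mathcal R,\eta)$ be the compact convex set of profiles with $p_{ij}\ge1-\eta$ for all $(i,j)\in\mathcal R$.

**Lemma A.3.** *Suppose that $K(\mathcal R,\eta)$ and $K(\mathcal R',\eta)$ are nonempty and have disjoint images under $P\mapsto\mathbb E_P\phi$. Then some linear combination $F$ of the coordinates of $\phi$ satisfies $\max F-\min F=1$ and*
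$$\mathbb E_PF-\mathbb E_QF>\eta/2\qquad\text{for all }P\in K(\mathcal R,\eta/2),\ Q\in K(\mathcal R',\eta/2).$$

*Proof.* Separate the two images strictly by a linear form that is larger on the first. The resulting function $F$ is not constant, so we can scale its range to have length one. Mix $P$, with weight $\eta/2$, with a ballot minimizing $F$. Mix $Q$ in the same way with a ballot maximizing $F$. The mixtures lie in $K(\mathcal R,\eta)$ and $K(\mathcal R',\eta)$. Hence $(1-\eta/2)(\mathbb E_PF-\mathbb E_QF)-\eta/2>0$. ∎

In each part of the theorem, we assume that the stated profiles do not exist and deduce a lower bound on $d$.

**Part (a).** For each $e=(i,j)$ with $i<j$, apply Lemma A.3 to $\{(i,j)\}$ and $\{(j,i)\}$, obtaining $F_e$. Taking point masses shows that every value of $F_e$ when $i$ precedes $j$ exceeds every value when $j$ precedes $i$ by more than $\eta/2$. After subtracting suitable constants, these functions satisfy the hypotheses of Theorem 3 with $\gamma=\eta/4$. They span at most $d+1\le2d$ dimensions, so $d>c\eta n^2/\Lambda^2$.

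**Part (b).** If $\eta n<16$, the claim follows from $d\ge1$ by taking $c$ small. Otherwise, set
$$w=\lfloor\eta n/8\rfloor\ge2,\qquad m=\min\big(\lceil k/w\rceil,\lfloor n/(2w)\rfloor\big).$$
Then $(m-1)w+1\le k$ and $(k+w)/8\le mw\le n/2$.

Draw a uniform sequence $\mathcal B=(B_1,\dots,B_m)$ of disjoint sets of $w$ alternatives. Call a ranking *compatible* with $\mathcal B$ if it lists $B_1,\dots,B_m$ in this order, each in any internal order, followed by the remaining alternatives in increasing order of their labels.

Consider $a\le m$ and a pair $e=(i,j)$ in $B_a$, and put $Z=B_1\cup\dots\cup B_{a-1}$. Apply Lemma A.3 to the relations saying that $Z\cup\{i\}$ and $Z\cup\{j\}$ are dominant, and fix the resulting function $F_{Z,e}$. It depends only on $Z$ and $e$. Say that $e$ is *separated in $\mathcal B$* if
$$F_{Z,e}(\sigma)-F_{Z,e}(\sigma')\ge\eta/2$$
for all compatible rankings $\sigma,\sigma'$ such that $i$ precedes $j$ in $\sigma$ and $j$ precedes $i$ in $\sigma'$.

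We claim that, conditionally on $Z$ and on $\{i,j\}\subseteq B_a$, the pair $e$ is separated with probability greater than $1/2$. Suppose otherwise, and condition further on $e$ not being separated. For each such $\mathcal B$, choose rankings $\sigma_{\mathcal B},\sigma'_{\mathcal B}$ that violate the inequality, and let $P,Q$ be their conditional laws. Then
$$\mathbb E_PF_{Z,e}-\mathbb E_QF_{Z,e}<\eta/2. \tag{15}$$
Under this conditioning, any alternative $l\notin Z\cup\{i,j\}$ belongs to $B_a$ with probability at most
$$2\,\frac{w-2}{n-|Z|-2}\le\frac{4w}n\le\frac\eta2. \tag{16}$$
In $\sigma_{\mathcal B}$, the set $Z$ comes first, $i$ precedes $j$, and $i$ precedes $l$ unless $l\in B_a$. Hence $Z\cup\{i\}$ is $(\eta/2)$-dominant in $P$. Likewise, $Z\cup\{j\}$ is $(\eta/2)$-dominant in $Q$. Now (15) contradicts Lemma A.3, which proves the claim.

By averaging, there is a sequence $\mathcal B$ whose set $H$ of separated pairs satisfies
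$$|H|\ge\frac m2\binom w2\ge c\,\eta n(k+\eta n).$$
Fix this sequence. For any ranking $\sigma$, let $\sigma^{\mathcal B}$ be the compatible ranking that orders each $B_a$ as $\sigma$ does. After subtracting constants, the functions $\sigma\mapsto F_{Z,e}(\sigma^{\mathcal B})$, for $e\in H$, satisfy the hypotheses of Theorem 3 with $\gamma=\eta/4$. They lie in the span of the constant function and the $d$ coordinates of $\phi(\sigma^{\mathcal B})$. Therefore $d>c\eta^2n(k+\eta n)/\Lambda^2$.

**Part (c).** Repeat the proof of (b) with $k=m=1$, so that $Z$ is empty. This time, apply Lemma A.3 to the two complete orders that begin with $i,j$ and with $j,i$, and then list the other alternatives in increasing order. Apart from the pair $\{i,j\}$, a compatible ranking can reverse a pair of either order only if its later member $l\notin\{i,j\}$ belongs to $B_1$. By (16), the profiles $P$ and $Q$ thus respect their respective orders at level $\eta/2$. The rest of the proof is unchanged and gives $d>c\eta^3n^2/\Lambda^2$. ∎

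### A.5 Proof of Proposition 1

We may assume that $\phi$ is nonzero and that $\max_\sigma\|\phi(\sigma)\|=1$. Choose $c'$ small enough that $14\kappa d$ is less than both $n^2$ and the relevant threshold of Theorem 2 at level $\eta/2$. Put
$$\tilde\phi(\sigma)=\big(1,\lfloor n^{\kappa+1}\phi(\sigma)\rfloor\big)\in\mathbb Z^{d+1}.$$
Two electorates with the same sum of $\tilde\phi$ have the same size, and their averages of $\phi$ differ by at most $\sqrt d\,n^{-\kappa-1}\le n^{-\kappa}$. We construct two such electorates.

**An embedding with small denominators.** Call rankings $\sigma_1,\dots,\sigma_s$ *free* if their images under $\tilde\phi$ satisfy no nontrivial linear relation with integer coefficients in $[-n,n]$. For a free family, all combinations with coefficients in $\{0,\dots,n\}$ are distinct. If $s\le n^2$, each coordinate of such a combination takes at most $n^{\kappa+6}$ values. Hence
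$$s\le(\kappa+6)(d+1)\le14\kappa d<n^2.$$
Subfamilies of free families are free, so this bound holds for every free family.

Fix a maximal free family. Every ranking $\sigma$ then satisfies an integer relation
$$\beta_0(\sigma)\,\tilde\phi(\sigma)=\sum_{t=1}^s\beta_t(\sigma)\,\tilde\phi(\sigma_t),\qquad1\le\beta_0(\sigma)\le n,\quad|\beta_t(\sigma)|\le n.$$
Apply Theorem 2 at level $\eta/2$ to the embedding $\phi'(\sigma)=(\beta_t(\sigma)/\beta_0(\sigma))_{t=1}^s$. This gives profiles $P,Q$ with $\mathbb E_P\phi'=\mathbb E_Q\phi'$. By Carathéodory's theorem, we may assume that each is supported on at most $2n^2$ rankings, without changing this average or any pairwise probability.

**Rounding.** Round $(1-\eta/4)NP(\sigma)$ and $(1-\eta/4)NQ(\sigma)$ down to multiples $N_\sigma$ and $N'_\sigma$ of $\beta_0(\sigma)$. These are the ballot counts of two electorates. The vector
$$\mathbf u=\sum_\sigma(N_\sigma-N'_\sigma)\,\phi'(\sigma)$$
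has integer entries. It would vanish without rounding, so $|u_t|\le4n^3$ for each $t$. The two sums of $\tilde\phi$ differ by $\sum_tu_t\tilde\phi(\sigma_t)$.

Add $\max(-u_t,0)$ copies of $\sigma_t$ to the first electorate and $\max(u_t,0)$ copies to the second. The two sums now agree. At most $4n^5\le\eta N/4$ ballots were added, so the common size is at most $N$. Complete both electorates to size $N$ with identical ballots.

In either electorate, the number of ballots that reverse any required pair is at most
$$\eta N/2+\eta N/4+2n^3\le\eta N.$$
The two empirical profiles therefore have the required property at level $\eta$. ∎
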